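# Anytime Safe Reinforcement Learning Converges to the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a policy gradient method that must be safe at every iteration can still reach a globally optimal policy. We study the RL-SGF algorithm of Mestres, Marzabal and Cortés, whose existing convergence guarantees concern only stationarity. We consider softmax policies for finite constrained Markov decision processes with any number of constraints, assuming Slater's condition and state coverage. We show that RL-SGF converges to the globally optimal value at rate $O(1/k)$, and that this rate is exact unless some optimal policy plays every action. No regularization, natural gradient or nondegeneracy condition is needed. With sampled episodes, these conclusions hold with prescribed probability, jointly with the safety of every policy ever executed. For a class of nonconvex problems with continuous states, we also show that the underlying flow is not trapped by saturation of the policy parameters.

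## 1. Introduction

An agent that learns on a physical system executes every policy it tries. Safety must therefore hold throughout training, and one may fear that this requirement confines the agent to a poor policy. Mestres et al. (2025a) introduced Reinforcement Learning-based Safe Gradient Flow (RL-SGF), which keeps its iterates safe by solving a convex program at each step. Their aim is the optimal policy of a parametric family, but their convergence result is approximate stationarity in the parameters.

For softmax policies, and for the tanh-weighted policies of their experiments, these two notions are far apart. Such parameterizations saturate: all gradients vanish near every vertex of the policy set, good or bad. The optimal parameters themselves typically lie at infinity.

**Literature Review:** RL-SGF discretizes the safe gradient flow (Allibhoy and Cortés, 2024) and is an instance of the moving balls method (Auslender et al., 2010). Its off-policy extension converges to KKT points once the parameters are confined to a ball (Mestres et al., 2025b). A related boundary-following method is analyzed for bounded iterates and nonvanishing constraint gradients (Fan et al., 2026).

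Global guarantees for constrained problems are known for other kinds of algorithms. These use natural gradients and averaging (Ding et al., 2020; Xu et al., 2021), regularization (Ding et al., 2023), or augmented Lagrangians (Lu et al., 2026), and do not keep every iterate safe. Model-based methods explore safely, but plan in an estimated model (Bura et al., 2022). The closest result is the log-barrier method of Ni and Kamgarpour (2025), which is safe and needs $\tilde O(\epsilon^{-6})$ samples. It assumes a uniform constraint qualification and a uniform lower bound on the nonzero eigenvalues of the Fisher matrix. The latter fails for softmax policies as an action probability tends to zero.

Without constraints, softmax policy gradient converges globally (Agarwal et al., 2021) at rate $O(1/k)$ (Mei et al., 2020), although its transient can be exponentially long (Li et al., 2023). These proofs use the fact that the value of every state improves monotonically. Constraints destroy that property. Moreover, the multipliers of RL-SGF change at every step and have no a priori bound, because the constraint gradients can vanish too.

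Our proof borrows the idea that gradient and parameter vector align, developed for homogeneous networks by Lyu and Li (2020) and Ji and Telgarsky (2020). Value functions are not homogeneous. We obtain a substitute by splitting coordinates according to their magnitude, in the spirit of Vavasis and Ye (1996).

**Statement of Contributions:** Our main result is Theorem 7. Starting from any safe softmax policy, and with the stepsizes allowed by Mestres et al. (2025a), RL-SGF remains safe forever and its optimality gap is $O(1/k)$. The gap is $\Theta(1/k)$ whenever no optimal policy has full support. Degenerate problems are included. To our knowledge, this is the first global convergence theorem for an unregularized Euclidean softmax policy gradient method under hard constraints. Proposition 8 gives a weaker, continuous-time result that covers the continuous-state policies in the experiments of Mestres et al. (2025a).

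## 2. Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal W$ for the set of probability vectors $w=(w_0,\dots,w_m)$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem, the algorithm parameters and the realized run, but not on the iteration or time.

A Constrained Markov Decision Process (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, transition probabilities $P(s,a,s')$, and costs $R_0,\dots,R_m$ bounded in absolute value by $B$. Here $R_0$ is the negative reward. We allow $\sum_{s'}P(s,a,s')<1$, with the missing mass ending the episode. This covers finite horizons when time is part of the state. We index state-action pairs by $i=(s,a)$ and set $d=|\mathcal S||\mathcal A|$.

## 3. Problem Statement

Given an initial distribution $\eta$ and $\gamma\in(0,1)$, let $V_j(\pi)=\mathbb E\sum_{t\ge0}\gamma^tR_j(s_t,a_t,s_{t+1})$. We consider

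$$V^*=\min_\pi V_0(\pi)\quad\text{s.t.}\quad V_j(\pi)\le0,\ j\in[m].\tag{1}$$

Feasible policies are called *safe*. We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Without loss of generality, $\theta$ lies in $\Theta=\{\theta:\sum_a\theta(s,a)=0\text{ for all }s\}$.

The occupancy measure of a policy is $x(s,a)=\sum_t\gamma^t\,\mathbb P(s_t=s,a_t=a)$. Occupancy measures are exactly the nonnegative solutions of $Mx=\eta$ (Altman, 1999), where

$$(My)(s')=\sum_ay(s',a)-\gamma\sum_{s,a}P(s,a,s')y(s,a).$$

Moreover, $V_j=b_j^\top x$, with $b_j$ the vector of expected one-step costs.

**Assumption 1** *(State coverage):* There is $d_{\min}>0$ such that $\sum_ax(s,a)\ge d_{\min}$ for all states and policies.

**Assumption 2** *(Slater's condition):* Some policy satisfies $V_j<0$ for all $j\in[m]$.

Assumption 1 holds if $\eta$ has full support, as assumed by Agarwal et al. (2021) and Mei et al. (2020). The algorithm needs to know neither $d_{\min}$ nor the Slater policy.

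For $w\in\mathbb R^{m+1}_{\ge0}$, put $V_w=\sum_jw_jV_j$ and $b_w=\sum_jw_jb_j$. Let $v_w$ be the state value function of $\pi_\theta$ for the cost $b_w$, and let $A^w=b_w-M^\top v_w$ be its advantage function. This definition and the policy gradient theorem give

$$\frac{\partial V_w}{\partial\theta_i}=x_iA^w_i,\qquad\nabla V_w\in\Theta,\qquad y^\top A^w=b_w^\top y-y_oV_w(\theta)\ \text{ whenever }My=y_o\eta,\ y_o\in\mathbb R.\tag{2}$$

By Assumption 1,

$$-\log x(s,a)=\max_{a'}\theta(s,a')-\theta(s,a)+O(1),\qquad x_{\min}:=\min_ix_i\ge ce^{-2\|\theta\|}.\tag{3}$$

We measure the failure of complementary slackness by $\psi(\theta,w)=\sum_{j\ge1}w_j|V_j(\theta)|$.

## 4. RL-SGF with Softmax Policies

Let $L$ be a common Lipschitz constant of the $\nabla V_j$. Fix $\alpha>0$ and $0<h<\min\{1/\alpha,1/L\}$. Given estimates $\hat V_j$ of $V_j(\theta)$ and $\hat g_j$ of $\nabla V_j(\theta)$, RL-SGF moves to $\theta+h\xi$, where $\xi$ solves

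$$\min_\xi\ \hat g_0^\top\xi+\tfrac12\|\xi\|^2\quad\text{s.t.}\quad\alpha\hat V_j+\hat g_j^\top\xi+\tfrac12\|\xi\|^2\le0,\ j\in[m].\tag{4}$$

Appendix A gives the usual Monte Carlo estimates from $N$ episodes. They are uniformly bounded and satisfy $\hat g_j\in\Theta$. For a confidence level $\delta\in(0,1)$, it also gives explicit error radii $\nu_{k,N}=O(\sqrt{\log(kN/\delta)/N})$.

> **Algorithm 1 (RL-SGF).** Start from a safe $\theta_1\in\Theta$. For $k=1,2,\dots$:
>
> 1. For $N=2,4,8,\dots$, collect $N$ fresh episodes with $\pi_{\theta_k}$. Form the estimates, replace $\hat V_j$ by $\min\{\hat V_j,0\}$, and solve (4). Accept the first solution $\xi$ for which $\nu=\nu_{k,N}$ satisfies
> $$\nu(\alpha+\|\xi\|)\le\tfrac14(1-hL)\|\xi\|^2.\tag{5}$$
> 2. Set $\xi_k=\xi$ and $\theta_{k+1}=\theta_k+h\xi_k$.

Step 1 is a sequential version of the batch size rule of Mestres et al. (2025a). The clipping makes $\xi=0$ feasible, and does not increase the estimation error at a safe policy. The *exact* algorithm uses the true values and $\nu=0$. For $m=1$ it is precisely their exact update.

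Let $\mathcal G$ be the event that every estimate ever computed is, before clipping, within its radius of the true value. Appendix A shows that $\mathbb P(\mathcal G)\ge1-\delta$. For the exact algorithm, $\mathcal G$ always holds.

**Lemma 1** *(Safety and descent):* On $\mathcal G$, every iterate is safe. Each solution $\xi$ of (4) computed at $\theta=\theta_k$ has weights $w\in\mathcal W$ with

$$\|\nabla V_w(\theta)\|+\psi(\theta,w)\le C(\|\xi\|+\nu).\tag{6}$$

If $\xi$ is accepted, then also

$$\|\xi+\nabla V_w(\theta)\|\le\nu\le\min\Big\{\frac{\|\xi\|}4,\frac{\|\xi\|^2}{4\alpha}\Big\},\qquad w_0\big(V_0(\theta)-V_0(\theta+h\xi)\big)\ge h\Big(\frac{\|\xi\|^2}4+\alpha\psi\Big).\tag{7}$$

*Proof.* Suppose inductively that $\theta$ is safe. The Fritz John conditions for (4) give $w\in\mathcal W$ such that $\xi=-\sum_jw_j\hat g_j$ and constraint $j$ is active whenever $w_j>0$. Thus $\xi\in\Theta$ is bounded and $\|\xi+\nabla V_w\|\le\nu$. An active constraint satisfies $\alpha|V_j|\le\alpha\nu+\hat g_j^\top\xi+\frac12\|\xi\|^2$. This proves (6), and (5) gives the first part of (7).

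For an accepted step and $j\in[m]$, smoothness and (4) give

$$V_j(\theta+h\xi)\le(1-\alpha h)V_j(\theta)+h\Big(\nu(\alpha+\|\xi\|)-\frac{1-hL}2\|\xi\|^2\Big)\le0.$$

Taking the inner product of $\xi=-\sum_jw_j\hat g_j$ with $\xi$ and using the active constraints,

$$w_0\hat g_0^\top\xi=-\frac{1+w_0}2\|\xi\|^2+\alpha\sum_{j\ge1}w_j\hat V_j.$$

Since $hL<1$, it follows that

$$w_0\big(V_0(\theta+h\xi)-V_0(\theta)\big)\le h\big(-\tfrac12\|\xi\|^2-\alpha\psi+\nu(\alpha+\|\xi\|)\big).$$

Now apply (5). ∎

## 5. Global Convergence Properties of RL-SGF

We first establish three properties of the CMDP. Define $\beta(\theta,w)=\psi(\theta,w)-\min_iA_i^w$. Both terms are nonnegative, since advantages average to zero in each state.

**Lemma 2** *(Optimality certificate):* For safe $\theta$ and $w\in\mathcal W$,

$$w_0+\beta\ge c,\qquad V_0(\theta)-V^*\le C\beta,\qquad x_{\min}\beta\le C(\|\nabla V_w\|+\psi).$$

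*Proof.* For any occupancy measure $y$, (2) gives

$$w_0\big(V_0(\theta)-b_0^\top y\big)-\sum_{j\ge1}w_jb_j^\top y=\psi-y^\top A^w\le\frac\beta{1-\gamma}.$$

The Slater policy yields $c(1-w_0)\le C(w_0+\beta)$, which proves the first claim. An optimal policy yields $w_0(V_0-V^*)\le C\beta$. Multiplying the first claim by the bounded quantity $V_0-V^*$ then proves the second. The third follows from $\partial_iV_w=x_iA_i^w$. ∎

The next bound is a form of the non-uniform smoothness of Mei et al. (2021).

**Lemma 3** *(Curvature is bounded by slope):* For every $w$ and $\|\theta'-\theta\|\le1$,

$$\|\nabla V_w(\theta')-\nabla V_w(\theta)\|\le C\|\nabla V_w(\theta)\|\,\|\theta'-\theta\|.$$

*Proof.* By Assumption 1, $\nabla\log x_i$ is bounded. Also, $\partial_iv_w(s')=x_i^{s'}A_i^w$, where $x^{s'}$ is the occupancy measure started from $s'$. Since $x_i^{s'}\le x_i/((1-\gamma)d_{\min})$, we get $\|\nabla A_i^w\|\le C\|\nabla V_w\|$. Differentiating $x_iA_i^w$ gives $\|\nabla^2V_w\|\le C\|\nabla V_w\|$. Grönwall's inequality along the segment completes the proof. ∎

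The third property replaces homogeneity. Fix a number $\bar V$. For $w\in\mathbb R_{\ge0}^{m+1}$ and safe $\theta$ with $E:=V_0(\theta)-\bar V\in(0,1)$, set $\sigma=\log(1/E)$ and

$$X=(x,\ E,\ 1),\qquad Z=(\nabla V_w,\ -w_0E,\ w_0E).$$

Order the $d+2$ coordinates so that $X_{(1)}\ge X_{(2)}\ge\cdots$. Put $q_p=X_{(p+1)}/X_{(p)}$ and $T_p=\sum_{i>p}Z_{(i)}$. The entries of $Z$ sum to zero, so for every vector $f$,

$$\sum_iZ_if_i=\sum_pT_p\big(f_{(p+1)}-f_{(p)}\big).\tag{8}$$

**Lemma 4** *(Balance across scales):* There is $C$, independent of $\theta$ and $w$, such that

1. $|T_p|\le C(q_p\|Z\|_1+\psi)$ for all $p$;
2. $|\theta^\top\nabla V_w+w_0E\sigma|\le C\|Z\|_1+C\psi\,(1+\sigma+\|\theta\|)$;
3. $w_0E\le C(\|\nabla V_w\|+\psi)$ if $E\le1/C$.

*Proof.* Let $\mathcal L$ be the linear space of vectors $(y,y_e,y_o,\bar y_1,\dots,\bar y_m)$ satisfying

$$My=y_o\eta,\qquad y_e=b_0^\top y-\bar Vy_o,\qquad\bar y_j=-b_j^\top y.$$

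It contains $\tilde X=(x,E,1,|V_1|,\dots,|V_m|)$. By (2), it is orthogonal to

$$Y=(A^w,\ -w_0,\ w_0E-\psi,\ w_1,\dots,w_m).$$

Given $\chi>0$, let $J$ be the set of coordinates with $\tilde X_i\le\chi$. The restriction map from $\mathcal L$ to the coordinates in $J$ has a linear right inverse on its range, and there are finitely many sets $J$. Hence some $X'\in\mathcal L$ agrees with $\tilde X$ on $J$ and has $\|X'\|_\infty\le C\chi$. From $X'^\top Y=0$ we obtain

$$\Big|\sum_{i\in J}\tilde X_iY_i\Big|\le C\sum_{i\notin J}\frac\chi{\tilde X_i}|\tilde X_iY_i|.$$

The products $\tilde X_iY_i$ agree with $Z$, padded by zeros, up to $2\psi$ in the $1$-norm. Therefore

$$\Big|\sum_{X_i\le\chi}Z_i\Big|\le C\sum_{X_i>\chi}\frac\chi{X_i}|Z_i|+C\psi.\tag{9}$$

Claim 1 is trivial if $q_p=1$, and otherwise follows by taking $\chi=X_{(p+1)}$.

For claim 2, use (8) with $f=\log X$. Its left side is $\theta^\top\nabla V_w+w_0E\sigma$, because $\nabla V_w\in\Theta$ and $\log x(s,a)-\theta(s,a)$ does not depend on $a$. On the right side, use claim 1, the bound $q\log(1/q)\le1$, and $\sum_p\log(1/q_p)\le C(1+\sigma+\|\theta\|)$, which follows from (3).

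For claim 3, taking $\chi=E$ gives $w_0E\le C(\|\nabla V_w\|+\psi+E\cdot w_0E)$. ∎

We now turn to the iterates. Fix a run in $\mathcal G$ in which no iterate is optimal. By (6) and Lemma 2, every solution computed at $\theta_k$ satisfies

$$\|\xi\|+\nu\ge c\,x_{\min}(\theta_k)\big(V_0(\theta_k)-V^*\big)>0.\tag{10}$$

Hence every inner loop terminates and $\xi_k\ne0$. Write $w^k$ for the weights of $\xi_k$ and $\psi_k=\psi(\theta_k,w^k)$. By (7), $w_0^k>0$ and $V_0(\theta_k)$ decreases strictly to a limit $\bar V\ge V^*$. We do not yet know that $\bar V=V^*$. Define

$$E_k=V_0(\theta_k)-\bar V,\quad\sigma_k=\log\frac1{E_k},\quad r_k=1-\frac{E_{k+1}}{E_k},\quad\ell_k=h\|\xi_k\|,\quad\Delta_k=hw_0^kE_k.$$

After discarding finitely many iterations, $E_1$ is as small as we need. Note that

$$r_k\le\sigma_{k+1}-\sigma_k,\qquad\sum_kE_k^{\,c}r_k\le\int_0^1E^{c-1}dE<\infty\quad\text{for }c\in(0,1].\tag{11}$$

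Lemma 4(3), (6) and (7) give $\Delta_k\le C\ell_k$. Combined with the descent inequality in (7), this yields

$$\ell_k^2+\psi_k\le C\Delta_kr_k\le CE_kr_k,\qquad\Delta_k+\ell_k\le Cr_k.\tag{12}$$

We measure time by the clock $\tau_k=\sum_{l<k}\Delta_l$, with limit $\tau_\infty\le\infty$. Let $\theta(\tau),\sigma(\tau),E(\tau)$ equal $\theta_k,\sigma_k,E_k$ on $[\tau_k,\tau_{k+1})$, and put $\Phi(\tau)=\int_0^\tau\sigma$. By (11) and (12),

$$\tau+\|\theta(\tau)\|\le C\sigma(\tau).$$

Lemma 4(2), together with (7), (12) and $\sigma_kE_k\le1$, gives $\|\theta_{k+1}\|^2-\|\theta_k\|^2=2\Delta_k\sigma_k+O(r_k)$. Summing,

$$\|\theta(\tau)\|^2=2\Phi(\tau)+O(\sigma(\tau)).\tag{13}$$

We will compare (13) with an energy bound whose leading constant must be exactly one. Inequality (7) loses a constant factor, so we average over short windows. The device is a discrete evolution variational inequality (cf. Ambrosio et al., 2005).

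**Lemma 5** *(Averaged velocity):* There is a measurable $u:[0,\tau_\infty)\to\Theta$ with

$$\theta(\tau)=\int_0^\tau u+O(1),\qquad\int_0^\tau\|u\|^2\le\sigma(\tau)+C.\tag{14}$$

Wherever $u(\tau)\neq0$, there is $\lambda=\lambda(\tau)\in\mathbb R_{\ge0}^{m+1}$ such that, as $\sigma(\tau)\to\infty$,

$$u(\tau)+\nabla V_\lambda(\theta(\tau))\to0,\qquad\lambda_0E(\tau)\to1,\qquad\psi(\theta(\tau),\lambda)\to0.\tag{15}$$

*Proof.* For an integer $n$, consider the interval $J_n=[\tau^-,\tau^+)$ on which $n\le\sigma<n+1$, if it is nonempty. Put $\omega=e^{-n/4}$ and $J_n'=[\tau^-,\tau^+-\omega)$. For $\tau\in J_n'$, define

$$D(\tau)=\sigma(\tau+\omega)-\sigma(\tau),\qquad\tilde u(\tau)=\frac{\theta(\tau+\omega)-\theta(\tau)}\omega.$$

Call $\tau\in J_n'$ *regular* if $D(\tau)\le\sqrt\omega$. Set $u=\tilde u$ at regular times and $u=0$ on the rest of $J_n$. Since $\sigma$ varies by at most one on $J_n$,

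$$\int_{J_n'}\big(\sigma(\tau+v)-\sigma(\tau)\big)\,d\tau\le v\qquad\text{for }0\le v\le\omega.\tag{16}$$

Let $k$ and $k'$ be the iterations in force at $\tau$ and $\tau+\omega$. Sums over $l$ below range over $k\le l<k'$. On $J_n$ we have $E_l\le\omega^4$, so $\sum_l\Delta_l=\omega+O(\omega^4)$. By (11), (12) and Cauchy–Schwarz,

$$\Lambda:=\sum_l\ell_l\le C\sqrt{\omega D},\qquad\sum_lE_lr_l\le\omega^4D.\tag{17}$$

*Displacement.* By the same estimate, $\theta$ moves by $O(\sqrt\omega)$ over any subinterval of $J_n$ of length at most $\omega$. The step leaving $J_n$ has length $O(\omega^2)$. Thus $\int_{\tau^-}^\tau\tilde u=\theta(\tau)-\theta(\tau^-)+O(\sqrt\omega)$ on $J_n'$. At irregular times in $J_n'$,

$$\|\tilde u\|\le C\sqrt{D/\omega}\le C\omega^{-3/4}D,$$

and this integrates to $O(\omega^{1/4})$ by (16). So $J_n$ contributes an error $O(e^{-n/16})$ to the first identity in (14). These errors are summable.

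*Energy.* Let $\tau$ be regular. Since $\theta_k$ and $\theta_l$ are safe,

$$V_{w^l}(\theta_k)-V_{w^l}(\theta_l)=w_0^l(E_k-E_l)-\psi(\theta_k,w^l)+\psi_l.$$

Expand the left side around $\theta_l$ using Lemma 3, and apply (7) and (12). This gives

$$h\xi_l^\top(\theta_l-\theta_k)+h\psi(\theta_k,w^l)=\Delta_l\big(e^{\sigma_l-\sigma_k}-1\big)+O(\ell_l\Lambda^2+E_lr_l).\tag{18}$$

Now $\|\theta_{k'}-\theta_k\|^2=\sum_l\big(2h\xi_l^\top(\theta_l-\theta_k)+\ell_l^2\big)$. Using $\psi\ge0$, (17), and $e^y-1\le(1+\sqrt\omega)y$ for $0\le y\le\sqrt\omega$, we get

$$\omega^2\|u(\tau)\|^2\le2(1+\sqrt\omega)\int_0^\omega\big(\sigma(\tau+v)-\sigma(\tau)\big)\,dv+C\omega^{3/2}D(\tau).$$

By (16), $\int_{J_n}\|u\|^2\le1+C\sqrt\omega$. Summing over $n\le\sigma(\tau)$ completes the proof of (14).

*Multipliers.* At a regular time, set $\lambda=(h/\omega)\sum_lw^l$. Then

$$\lambda_0E_k=\omega^{-1}\sum_l\Delta_le^{\sigma_l-\sigma_k}=1+O(\sqrt\omega).$$

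By Lemma 3, (7), (12) and (17),

$$\|u(\tau)+\nabla V_\lambda(\theta_k)\|\le C(\Lambda^2+\omega^4D)/\omega\le C\sqrt\omega.$$

Finally, summing (18) gives $\omega\,\psi(\theta_k,\lambda)\le C(\Lambda^2+\omega D)\le C\omega^{3/2}$. ∎

**Proposition 6** *(Alignment):* One of the following holds.

- (a) $\|\theta_k\|/\sigma_k\to0$.
- (b) $\tau_\infty=\infty$, and there is a nonzero $z\in\Theta$ with
$$\frac{\theta(\tau)}\tau\to z,\qquad\sigma(\tau)=\|z\|^2\tau+O(1),\qquad\int_0^\infty\|u-z\|^2<\infty.$$

*Proof. Step 1: a monotone quantity.* By (14), Cauchy–Schwarz and $\tau\le C\sigma$,

$$\|\theta(\tau)\|^2\le(\tau+C)\,\sigma(\tau).\tag{19}$$

With (13), this gives $2\Phi\le(\tau+C_1)\Phi'$ almost everywhere, for some constant $C_1$. Hence $2\Phi/(\tau+C_1)^2$ is nondecreasing.

If $\tau_\infty<\infty$, (19) gives (a). Otherwise, let $\kappa\in(0,\infty]$ be the limit of this monotone quantity. If $\kappa=\infty$, then $\sigma/\tau\to\infty$ and (19) again gives (a). So assume $\kappa<\infty$. Convexity of $\Phi$ implies $\sigma/\tau\to\kappa$, and (13) implies $\|\theta\|^2/\tau^2\to\kappa$.

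*Step 2: the direction converges.* Let $z$ be a limit point of $\theta_k/\tau_k$, so $\|z\|^2=\kappa$. Assign a level $\mu_i$ to each coordinate of $X=(x,E,1)$. The level of $x(s,a)$ is $\max_{a'}z(s,a')-z(s,a)$, that of $E$ is $\kappa$, and that of $1$ is $0$. Let $12\varepsilon$ be the smallest gap between distinct levels.

Suppose $k$ is large and $\|\theta_k/\tau_k-z\|\le\varepsilon$. By (3) and $\sigma/\tau\to\kappa$, each $-\log X_i$ is within $3\varepsilon\tau_k$ of $\mu_i\tau_k$. Therefore, for some $c\in(0,1]$,

$$\mu_{(p+1)}\ne\mu_{(p)}\quad\Longrightarrow\quad q_p\le e^{-6\varepsilon\tau_k}\le E_k^{\,c}.$$

Apply (8) with $f=\mu$ and $w=w^k$. Its left side is $-z^\top\nabla V_{w^k}-\kappa w_0^kE_k$. By Lemma 4(1), (7) and (12), the quantity $G_k=z^\top\theta_k-\kappa\tau_k$ satisfies

$$|G_{k+1}-G_k|\le CE_k^{\,c}r_k.\tag{20}$$

The right side is summable by (11). On the other hand,

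$$\Big\|\frac{\theta_k}{\tau_k}-z\Big\|^2=\Big(\frac{\|\theta_k\|^2}{\tau_k^2}-\kappa\Big)-\frac{2G_k}{\tau_k}.\tag{21}$$

Choose a large $k_0$ for which $|G_{k_0}|/\tau_{k_0}$ is sufficiently small. By induction, (20) gives $|G_k|\le|G_{k_0}|+C$, and (21) then gives $\|\theta_k/\tau_k-z\|\le\varepsilon$, for all $k\ge k_0$. Hence $G_k$ is bounded and $\theta(\tau)/\tau\to z$.

*Step 3: the velocity converges.* By (14) and the boundedness of $G_k$,

$$\int_0^\tau\|u-z\|^2\le\sigma(\tau)-z^\top\theta(\tau)+C.\tag{22}$$

The right side is $o(\tau)$, so $u\to z$ along some sequence of times tending to infinity. We claim that $\sigma-z^\top\theta$ is bounded along every such sequence. It suffices to treat sequences along which the ordering of the coordinates of $X$ is fixed.

Since $z\neq0$, (15) applies. With $w=\lambda$, it gives $\psi\to0$ and $Z\to\zeta:=(-z,-1,1)$. Let $T_p^\infty$ be the tail sums of $\zeta$. If $T_p^\infty\ne0$, Lemma 4(1) shows that $q_p$ stays bounded away from zero. Summation by parts now shows that

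$$\sigma-z^\top\theta=\sum_i\zeta_i\log X_i=\sum_pT_p^\infty\log q_p$$

is bounded, as claimed.

By (22), $\int_0^\infty\|u-z\|^2<\infty$. We may therefore choose times $\tau^n\in[n,n+1]$ with $u(\tau^n)\to z$. Along them, the claim gives $\sigma=\kappa\tau+O(1)$. Since $\sigma$ is monotone, this holds for all $\tau$. ∎

The proof of the main result shows that an aligned softmax gradient is a certificate of global optimality.

**Theorem 7** *(Anytime safety and global convergence of RL-SGF):* Suppose Assumptions 1 and 2 hold, $\theta_1$ is safe, and $0<h<\min\{1/\alpha,1/L\}$. With probability at least $1-\delta$, and always for the exact algorithm, the following hold.

1. Every policy executed by Algorithm 1 is safe, and $V_0(\theta_k)$ is nonincreasing.
2. Either some iterate is optimal and the policy never changes again, or there are infinitely many iterations and
$$V_0(\theta_k)-V^*\le C/k\quad\text{for all }k.$$
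3. If no optimal policy has full support, then also $V_0(\theta_k)-V^*\ge c/k$, and $\theta_k/\log k$ converges to a nonzero vector.
4. As $\epsilon\to0$, only $O(\epsilon^{-5}\log(1/\epsilon))$ episodes are executed with policies that are not $\epsilon$-optimal.

The constants depend on the problem and on the run.

*Proof.* Work on $\mathcal G$. Claim 1 follows from Lemma 1. At an optimal iterate, (7) forces any accepted step to be zero. We may thus assume that no iterate is optimal. We first prove

$$\bar V=V^*,\qquad x_{\min}(\theta_k)\ge cE_k.\tag{23}$$

In case (a) of Proposition 6, (3) gives $x_{\min}\ge E_k^{1/4}$ for large $k$. By (7) and (10), $E_k\ge c\|\xi_k\|^2\ge cE_k^{1/2}(\bar V-V^*)^2$. Letting $k\to\infty$ proves (23).

In case (b), work along the times $\tau^n\in[n,n+1]$ with $u(\tau^n)\to z$, and set $w=\lambda/\|\lambda\|_1\in\mathcal W$. By (2) and (15), $\psi(\theta,w)\to0$, eventually $\|\lambda\|_1\ge1/(2E)$, and

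$$\|\lambda\|_1\,x_iA_i^w\to-z_i\quad\text{for every }i.\tag{24}$$

There are three kinds of pairs $i=(s,a)$.

- Suppose $z(s,\cdot)=0$. By (3), $x_i=e^{-o(\tau)}$, so eventually $x_i\ge\sqrt E$. Then $\|\lambda\|_1x_i\to\infty$, and (24) gives $A_i^w\to0$.
- Suppose $z(s,\cdot)\ne0$ and $a$ minimizes $z(s,\cdot)$. Then $z_i<0$, because $z\in\Theta$. By (24), eventually $A_i^w>0$. Since $A^w$ is bounded, also $\|\lambda\|_1x_i\ge c$.
- Suppose $a$ does not minimize $z(s,\cdot)$, and let $a'$ be a minimizer. Then $x(s,a)/x(s,a')\to\infty$. By the previous case, $\|\lambda\|_1x_i\to\infty$, so $A_i^w\to0$.

Consequently, $\beta(\theta,w)\to0$. Lemma 2 gives $\bar V=V^*$ and, eventually, $w_0\ge c$. Hence $\|\lambda\|_1=\lambda_0/w_0\le C/E$, and the three cases show that $x_{\min}\ge cE$ at the times $\tau^n$. By (14) and Proposition 6, both $\theta$ and $\sigma$ vary by $O(1)$ on $[n,n+1]$. This proves (23).

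Now let $k$ be large and let $w\in\mathcal W$ be arbitrary. By Lemma 2, either $w_0\ge c$ or $\beta\ge c$. Use Lemma 4(3) in the first case, and Lemma 2 with (23) in the second. Both give $\|\nabla V_w(\theta_k)\|+\psi(\theta_k,w)\ge cE_k$. By (6), every solution computed at $\theta_k$ therefore satisfies

$$\|\xi\|+\nu\ge cE_k.\tag{25}$$

With (7), this gives $E_k-E_{k+1}\ge cE_k^2$. Thus $1/E_{k+1}-1/E_k\ge c$, which proves claim 2.

By (25), the test (5) passes once $\nu$ is at most a small multiple of $E_k^2$. There are $O(1/\epsilon)$ iterations with $E_k>\epsilon$, and each uses $O(\epsilon^{-4}\log(1/\epsilon))$ episodes. This proves claim 4.

For claim 3, recall Hoffman's (1952) bound: the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $x(\theta_k)$ is within $CE_k$ of an optimal occupancy measure, which has a zero entry by hypothesis. So $x_{\min}\le CE_k$, and (3) rules out case (a).

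In case (b), $E_k$ is within constant factors of $e^{-\kappa\tau_k}$, where $\kappa=\|z\|^2$. Since $\Delta_k\le hE_k$, we get $e^{\kappa\tau_{k+1}}-e^{\kappa\tau_k}\le C$, and hence $E_k\ge c/k$. Together with claim 2, this gives $\kappa\tau_k=\log k+O(1)$, so $\theta_k/\log k\to z/\kappa$. ∎

In particular, every limit point of the policies $\pi_{\theta_k}$ solves (1). Assumption 2 cannot be dropped: if $V_1\equiv0$, the exact program (4) admits only $\xi=0$.

The constants are not explicit. They cannot be expected to be polynomial in the problem size, since RL-SGF with an inactive constraint is ordinary softmax policy gradient (Li et al., 2023). Claim 4 is therefore an asymptotic statement about this algorithm, and is not a minimax bound.

## 6. Beyond Tabular Problems

Let $\Pi$ be a product of simplices, with blocks indexed by $s$ and entries by $a$. Let $F_0,\dots,F_m$ be real analytic on a connected neighborhood of $\Pi$ in its affine hull, and set $V_j(\theta)=F_j(\pi_\theta)$. Define $A^w_{(s,a)}(\pi)$ as the derivative of $F_w$ in the direction $e_a-\pi(\cdot|s)$ of block $s$. Then $\partial_iV_w=\pi_iA_i^w$. With $\beta$ defined as before, a feasible $\pi$ is a Fritz John point of the problem *on $\Pi$* exactly when $\beta(\pi,w)=0$ for some $w\in\mathcal W$. Unlike stationarity in $\theta$, this condition is not automatic at vertices.

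This setting contains the experiments of Mestres et al. (2025a). They use continuous states, a finite horizon, and truncated Gaussian policies whose mean is linear in the weights $\tanh\theta_i$. The features and action set are bounded. The action densities therefore extend to uniformly bounded holomorphic functions of the weights near the cube of admissible weights, so the values are analytic. Each weight is the difference of the two softmax probabilities with logits $(\theta_i,-\theta_i)$. In the flow below, this change of coordinates only multiplies the objective by two.

A safe solution of the safe gradient flow is a locally absolutely continuous safe curve $\theta:[0,\infty)\to\Theta$ such that, for almost every $t$,

$$\dot\theta=-\nabla V_\lambda,\qquad\lambda_0=1,\qquad\lambda_j\ge0,\qquad\lambda_j(\dot V_j+\alpha V_j)=0,\quad j\in[m].$$

**Proposition 8** *(The flow is not trapped by saturation):* For every safe solution, some limit point of $\pi_{\theta(t)}$ is a Fritz John point on $\Pi$, and $V_0(\theta(t))$ decreases to its value.

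*Proof.* The equations give $-\dot V_0=\|\dot\theta\|^2+\alpha\psi$, where $\psi=\psi(\theta,\lambda)$. Define $\bar V,E,\sigma$ as before, and let $\rho=\|\theta\|$. Suppose no limit point is a Fritz John point. By compactness, there is $c_0>0$ such that $\beta\ge2c_0$ for all $w\in\mathcal W$ and large $t$. Thus

$$-\dot E\ge ce^{-4\rho},\tag{26}$$

and in particular $E>0$. We will show that $\rho=o(\sigma)$. Then (26) gives $-\dot E\ge\sqrt E$ for large $t$, so $E$ vanishes in finite time, a contradiction.

*An analogue of Lemma 4(2).* We use resolution of singularities (Bierstone and Milman, 1988, Theorem 4.4). It states that, given a nonzero analytic function on a connected manifold, any compact set is covered by finitely many analytic images of compact coordinate patches on which the function is a monomial times a nonvanishing analytic function. Apply it to the product of those functions $\pi_i$, $F_0-\bar V$, $F_1,\dots,F_m$ that are not identically zero. Each factor $f$ then has the same form.

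In patch coordinates $y$, the derivative of $f$ along the bounded vector with entries $y_r\log|y_r|$ is $f\log|f|+O(|f|)$, where $0\log0=0$. Push this vector forward to a tangent vector $v$ at $\pi_\theta$. It is the derivative of $\pi_\theta$ along the parameter direction $v_i/\pi_i=\log\pi_i+O(1)$. Up to a constant in each block, this direction is $\theta+O(1)$. Differentiating $V_\lambda$ along it yields

$$E\sigma=\theta^\top\dot\theta+\sum_{j\ge1}\lambda_j|V_j|\log\frac1{|V_j|}+O(\|\dot\theta\|+E+\psi).\tag{27}$$

*Misalignment.* We claim there is $\varepsilon\in(0,1/2)$ such that, if $\rho$ is large, $w\in\mathcal W$, and some $A_i^w\le-c_0$, then $g=-\nabla V_w$ satisfies

$$\theta^\top g\le(1-2\varepsilon)\rho\|g\|.\tag{28}$$

Otherwise, along a sequence with $i$ fixed and $\rho\to\infty$, both $\theta/\rho$ and $g/\|g\|$ tend to a unit vector $z\in\Theta$. Since $g_i\ge c_0\pi_i$, we have $z_i\ge0$. There is a coordinate $i'$ with $z_{i'}<0$, and every such coordinate satisfies

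$$c_0\pi_i\le\|g\|\le C\pi_{i'}\le Ce^{-c\rho}.$$

If $z$ vanishes on the block of $i$, then $\pi_i=e^{-o(\rho)}$. If not, choose $i'$ in that block, so that $\pi_i/\pi_{i'}\to\infty$. Both contradict the last display.

*Growth of $\rho$.* At times when $\psi\ge\sqrt E\|\dot\theta\|$, we have $\|\dot\theta\|\le-\dot E/(\alpha\sqrt E)$, which is integrable.

At all other large times, $w=\lambda/\|\lambda\|_1$ has $\psi(\theta,w)\le C\sqrt E<c_0$. Hence some $A_i^w\le-c_0$, and $p:=\|\dot\theta\|/\|\lambda\|_1\ge ce^{-2\rho}$. Since $y\log(1/y)\le y\log(1/p)+p$ for $y\ge0$, the sum in (27) is at most $\psi(2\rho+C)+\|\dot\theta\|$. For $\rho$ above some constant $\rho_0$, (27) and (28) therefore give

$$E(\sigma-C)\le(1-\varepsilon)\rho\|\dot\theta\|.$$

As $\dot\sigma\ge\|\dot\theta\|^2/E$, we obtain $\dot\rho\le\|\dot\theta\|\le(1-\varepsilon)\rho\,\dot\sigma/(\sigma-C)$. Integrating the derivative of $\log\max\{\rho,\rho_0\}$ over both kinds of times gives $\rho\le C\sigma^{1-\varepsilon}=o(\sigma)$. ∎

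Proposition 8 is a first-order statement about the exact flow. It does not assert global optimality for these nonconvex problems.

## 7. Conclusions

For finite CMDPs with state coverage and a strictly safe policy, requiring safety at every iteration costs softmax policy gradient neither global optimality nor its $1/k$ rate. RL-SGF achieves both, including on degenerate problems and with sampled episodes. Two questions remain open here: whether Assumption 1 can be removed from Theorem 7, and whether Proposition 8 holds for the discrete algorithm.

## Appendix A. Lipschitz Constants and Error Radii

Let $S_t=\sum_{t'\le t}\nabla\log\pi_\theta(a_{t'}|s_{t'})$. Each summand lies in $\Theta$, has norm at most $\sqrt2$, and has a Jacobian of norm at most one. Write $R_{j,t}$ for the cost at time $t$, set to zero after termination. Then

$$\nabla V_j=\mathbb E\sum_t\gamma^tR_{j,t}S_t,\qquad\nabla^2V_j=\mathbb E\sum_t\gamma^tR_{j,t}\big(S_tS_t^\top+\nabla S_t\big).$$

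Hence one may take $L=5B/(1-\gamma)^3$.

Given $N$, truncate episodes at the least $T$ with $(T+2)\gamma^{T+1}\le N^{-1/2}$, so that $T=O(\log N)$. Let $\hat V_j$ and $\hat g_j$ be the averages over $N$ episodes of $\sum_{t\le T}\gamma^tR_{j,t}$ and $\sum_{t\le T}\gamma^tR_{j,t}S_t$. Both sums are bounded in norm by $K=\sqrt2B/(1-\gamma)^2$, and their biases are at most $KN^{-1/2}$. Set

$$\nu_{k,N}=\frac K{\sqrt N}\left(1+\sqrt{2d\log\frac{2(m+1)(d+1)k(k+1)N}\delta}\right).$$

Apply Hoeffding's inequality to each coordinate, conditionally on the past. The probability that some estimate in batch $(k,N)$ has error above $\nu_{k,N}$ is at most $\delta/(k(k+1)N)$. Summing over $k\ge1$ and $N\in\{2,4,8,\dots\}$ gives $\mathbb P(\mathcal G)\ge1-\delta$.
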